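\documentclass{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\ps}[1]{\langle #1 \rangle}

\title{A Short Convergence Proof for the Coordinate Descent\\
Primal-Dual Algorithm with Large Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Fercoq and Bianchi:
their randomized coordinate version of the V\~u-Condat algorithm converges almost surely
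to a saddle point, with step sizes governed by coordinate-wise Lipschitz constants and
with no separability assumption. We cover the same step sizes and the same samplings of the
dual variables.

The proof rests on the observation that the displacement proposed by a full V\~u-Condat step
is a descent direction for a smooth Lyapunov function. One can then argue as for
plain coordinate gradient descent, by summing a Taylor bound over the coordinates.

We also show on an example that the Lipschitz constants in the step size condition cannot be
halved, contrary to what had been conjectured.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\cX=\cX_1\times\cdots\times\cX_n$ and $\cY=\cY_1\times\cdots\times\cY_p$ be products of
Euclidean spaces and let $M:\cX\to\cY$ be linear. Many tasks in learning and imaging take the form
\[
\inf_{x\in\cX}\ f(x)+g(x)+h(Mx)
\]
with $f$, $g$, $h$ convex and $f$ differentiable. Primal-dual methods, such as the one of
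V\~u~\cite{vu} and Condat~\cite{condat}, solve them by finding a saddle point of
\[
L(x,y)=f(x)+g(x)+\ps{y,Mx}-h^\star(y),
\]
where $h^\star$ is the convex conjugate of $h$.

On large problems it pays to update only a few randomly chosen coordinates at a time.
Such schemes can be analyzed through stochastic Fej\'er monotonicity, as in Iutzeler
\emph{et al.}~\cite{iutzeler} and Combettes and Pesquet~\cite{cp}, but the step sizes are then
limited by the global Lipschitz constant of $\nabla f$. For smooth minimization,
Nesterov~\cite{nesterov} had shown that the coordinate-wise constants, which may be $n$ times
smaller, are enough. Fercoq and Bianchi~\cite{fb} obtained this feature for a coordinate
version of the V\~u-Condat algorithm, with none of $f$, $g$, $h$ separable.

Their proof \cite[Section~3]{fb} has two stages and seven lemmas. The first stage assumes that
$M$ has one nonzero block per row. It estimates the distance from the \emph{full} update to a
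solution, and transfers this estimate to the actual iterate by means of four conditional
expectation identities, used at two reference points and carrying correction terms. The second
stage reduces a general $M$ to that case through an auxiliary optimization problem. The conjugate
function, the proximity operator and the saddle points of this problem are computed, and its
iteration is then matched with the algorithm.

Later convergence results concern other algorithms and do not contain this theorem.
The method of Latafat \emph{et al.}~\cite{latafat} is Fej\'er monotone in a diagonal metric,
but keeps the step size condition of its deterministic version. The method of Alacaoglu
\emph{et al.}~\cite{purecd} uses coordinate-wise constants, but needs $g$ to be separable.
The analyses of the stochastic primal-dual hybrid gradient method in~\cite{afc,gutierrez}, and of
its doubly stochastic variant in~\cite{xiao}, have no gradient step and assume separability
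in the sampled variables. We know of no proof of the theorem other than the original one.

\subsection{Contribution}

\begin{itemize}
\item We prove the main theorem of~\cite{fb} in a single stage, for every $M$ and every admissible
dual sampling. Instead of estimating a distance at the full update, we bound a \emph{derivative}
at the current point. This quantity is linear in the displacement, so it passes unchanged through
the sum over coordinates. The transfer identities and the auxiliary problem are no longer needed.
\item We show that the coordinate-wise Lipschitz constants in the step size condition cannot be
multiplied by any fixed factor $c<1$. The value $c=1/2$ was conjectured in the conclusion
of~\cite{fb}. The convergence proof does not depend on this example.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function and the two quadratic forms below are
those of~\cite{fb}, written in the duplicated variables. Reading a primal-dual step as a
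monotone inclusion in a suitable metric is due to He and Yuan~\cite{he}, V\~u~\cite{vu} and
Condat~\cite{condat}. Lemma~\ref{lem:descent} is a primal-dual form of the Lyapunov computation
for continuous-time projected and proximal gradient dynamics, see Antipin~\cite{antipin},
Bolte~\cite{bolte} and Abbas and Attouch~\cite{abbas}. Summing a Taylor bound over the
coordinates is the argument of~\cite{nesterov}, and the final cluster point argument goes back to
Opial~\cite{opial}. Our contribution is the direct route that these ideas give when combined.

\subsection{Organization of the paper}

Section~\ref{sec:algo} recalls the two algorithms of~\cite{fb}, states their convergence theorems
and presents the example. Section~\ref{sec:proof} contains the whole convergence proof.

\section{Coordinate Descent Primal-Dual Algorithm}
\label{sec:algo}

\subsection{Notation}

The blocks of $x\in\cX$, $y\in\cY$ and $M$ are written $x^{(i)}$, $y^{(j)}$ and
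$M_{j,i}:\cX_i\to\cY_j$. Put
\[
E:=\{(i,j): M_{j,i}\neq 0\},\qquad I(j):=\{i:(i,j)\in E\},\qquad J(i):=\{j:(i,j)\in E\},
\]
and $m_j:=\mathrm{card}(I(j))$. As in~\cite{fb}, every $m_j$ is at least one.
We write $M^\star$ for the adjoint and $\rho$ for the spectral radius.
Given one positive weight $\gamma_i$ per block, $D(\gamma)$ multiplies the $i$th block by
$\gamma_i$, and $\|u\|_\gamma^2:=\ps{u,D(\gamma)u}$. Operations on weights are entrywise.
For a closed proper convex function $F$, the point $\prox_{\gamma,F}(u)$ is the minimizer of
$F+\frac12\|\cdot-u\|^2_{\gamma^{-1}}$, so that
\begin{equation}
\label{eq:prox}
\overline u=\prox_{\gamma,F}(u)\quad\Longleftrightarrow\quad
D(\gamma^{-1})(u-\overline u)\in\partial F(\overline u).
\end{equation}

Only textbook facts are used without proof. Proximity operators and gradients of
differentiable convex functions are continuous, and subdifferentials are monotone, that is,
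$\ps{r-r',u-u'}\geq0$ for $r\in\partial F(u)$ and $r'\in\partial F(u')$~\cite{bc}.
A nonnegative supermartingale has almost surely a finite limit \cite[Chapter~11]{williams}.

\subsection{Main algorithm}

Fix positive step sizes $\tau=(\tau_1,\dots,\tau_n)$ and $\sigma=(\sigma_1,\dots,\sigma_p)$.
Algorithm~\ref{algo:plain} is driven by a sequence of random indices $i_1,i_2,\dots$

\begin{algorithm}[H]
\caption{Coordinate descent primal-dual algorithm \cite{fb}}
\label{algo:plain}
Start from $x_0\in\cX$ and $y_0\in\cY$. At iteration $k$, let
\begin{align*}
\overline y_{k+1}&=\prox_{\sigma,h^\star}\big(y_k+D(\sigma)Mx_k\big),\\
\overline x_{k+1}&=\prox_{\tau,g}\big(x_k-D(\tau)(\nabla f(x_k)+2M^\star\overline y_{k+1}-M^\star y_k)\big),
\end{align*}
and change only the following blocks:
\begin{align*}
x_{k+1}^{(i)}&=\overline x_{k+1}^{(i)} &&\text{for } i=i_{k+1},\\
y_{k+1}^{(j)}&=y_k^{(j)}+m_j^{-1}\big(\overline y_{k+1}^{(j)}-y_k^{(j)}\big) &&\text{for } j\in J(i_{k+1}).
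\end{align*}
\end{algorithm}

The set $\cS$ of saddle points of $L$ consists of the pairs $(x_*,y_*)$ such that
\begin{equation}
\label{eq:kkt}
-\nabla f(x_*)-M^\star y_*\in\partial g(x_*),\qquad Mx_*\in\partial h^\star(y_*).
\end{equation}

\begin{assum}
\label{hyp}
\leavevmode
\begin{itemize}
\item[a)] $f:\cX\to\bR$ is convex and differentiable, $g$ and $h$ are closed, proper and convex,
and $\cS\neq\emptyset$.
\item[b)] There are constants $\beta_1,\dots,\beta_n\geq0$ such that, whenever $x,u\in\cX$ and
$u$ vanishes outside block $i$,
\[
f(x+u)\leq f(x)+\ps{\nabla f(x),u}+\frac{\beta_i}{2}\|u\|^2 .
\]
\item[c)] The indices $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,n\}$.
\end{itemize}
\end{assum}

\begin{theorem}[{\cite[Theorem 1]{fb}}]
\label{the:plain}
Under Assumption~\ref{hyp}, suppose that for every $i$,
\begin{equation}
\label{eq:step-plain}
\tau_i^{-1}>\beta_i+\rho\Big(\sum_{j\in J(i)}(2m_j-1)\sigma_jM_{j,i}^\star M_{j,i}\Big).
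\end{equation}
Then, with probability one, the iterates $(x_k,y_k)$ of Algorithm~\ref{algo:plain} converge to a
point of $\cS$.
\end{theorem}

\subsection{Duplicated dual variables}

The general form of the method stores one copy $\bs y^{(i,j)}\in\cY_j$ of the $j$th dual block
for each $(i,j)\in E$. Its dual variable $\bs y$ thus lies in $\bs\cY:=\prod_{(i,j)\in E}\cY_j$.
When the index $l$ is drawn, the copies listed in a set $\cJ(l)$ are updated. These sets are
arbitrary, subject to
\begin{equation}
\label{eq:J}
\{l\}\times J(l)\subset\cJ(l)\subset E\qquad(1\leq l\leq n),
\end{equation}
and they determine the weights
\[
\pi_{i,j}:=\frac{1}{\mathrm{card}\{l:(i,j)\in\cJ(l)\}}\in(0,1],\qquad (i,j)\in E .
\]

\begin{algorithm}[H]
\caption{Coordinate descent primal-dual algorithm with duplicated variables \cite{fb}}
\label{algo:main}
Start from $x_0\in\cX$ and $\bs y_0\in\bs\cY$. At iteration $k$, with
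$\hat y_k^{(j)}=\frac1{m_j}\sum_{i\in I(j)}\bs y_k^{(i,j)}$ and
$w_k^{(i)}=\sum_{j\in J(i)}M_{j,i}^\star\bs y_k^{(i,j)}$, let
\begin{align*}
\overline y_{k+1}&=\prox_{\sigma,h^\star}\big(\hat y_k+D(\sigma)Mx_k\big),\\
\overline x_{k+1}&=\prox_{\tau,g}\big(x_k-D(\tau)(\nabla f(x_k)+2M^\star\overline y_{k+1}-w_k)\big),
\end{align*}
and change only the following blocks:
\begin{align*}
x_{k+1}^{(i)}&=\overline x_{k+1}^{(i)} &&\text{for } i=i_{k+1},\\
\bs y_{k+1}^{(i,j)}&=\bs y_k^{(i,j)}+\pi_{i,j}\big(\overline y_{k+1}^{(j)}-\bs y_k^{(i,j)}\big)
&&\text{for } (i,j)\in\cJ(i_{k+1}).
\end{align*}
\end{algorithm}

In~\cite{fb} the sums $w_k$ and $\hat y_k$ (there called $z_k$) are maintained by adding their
increments, which produces the same iterates. The main theorem is the following.

\begin{theorem}[{\cite[Theorem 2]{fb}}]
\label{the:main}
Under Assumption~\ref{hyp} and \eqref{eq:J}, suppose that for every $i$,
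\begin{equation}
\label{eq:step}
\tau_i^{-1}>\beta_i+\rho\Big(\sum_{j\in J(i)}(2-\pi_{i,j})m_j\sigma_jM_{j,i}^\star M_{j,i}\Big).
\end{equation}
Then, with probability one, there is $(x_*,y_*)\in\cS$ for which the iterates of
Algorithm~\ref{algo:main} satisfy $x_k\to x_*$ and $\bs y_k^{(i,j)}\to y_*^{(j)}$ for all
$(i,j)\in E$.
\end{theorem}

Theorem~\ref{the:plain} is the special case $\cJ(l)=\{(i,j)\in E:j\in J(l)\}$ and
$\bs y_0^{(i,j)}=y_0^{(j)}$. Indeed $\pi_{i,j}=1/m_j$ in that case, so \eqref{eq:step} becomes
\eqref{eq:step-plain}. All the copies of a dual block undergo the same updates and keep a common
value $y_k^{(j)}$. Hence $\hat y_k=y_k$ and $w_k=M^\star y_k$, which gives
Algorithm~\ref{algo:plain}.

\subsection{Failure of longer step sizes}

The deterministic V\~u-Condat condition involves only half of the Lipschitz constant of
$\nabla f$. The next example shows that this has no counterpart here.

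\begin{example}
\label{ex}
Take $\cX=\cY=\bR^n$ with scalar blocks, $M=\mathrm{Id}$, $h=0$ and
$f(x)=\frac12(x^{(1)}+\dots+x^{(n)})^2$, and let $g$ be the indicator function of the line
$\{x^{(1)}=\dots=x^{(n)}\}$. Then $\beta_i=1$ and $\cS=\{(0,0)\}$.
Run Algorithm~\ref{algo:plain} with $\tau_i=1+\frac1n$ from $x_0\neq0$ and $y_0=0$.
The dual variables stay at zero, and $\prox_{\tau,g}$ replaces each coordinate by the mean.
With $x_k^{(0)}:=-(x_k^{(1)}+\dots+x_k^{(n)})$, we get
\[
\overline x_{k+1}^{(i)}=-\tfrac1n x_k^{(0)}+\big(1+\tfrac1n\big)x_k^{(0)}=x_k^{(0)} .
\]
Drawing $i$ therefore swaps $x_k^{(i)}$ and $x_k^{(0)}$. The $n+1$ numbers
$x_k^{(0)},\dots,x_k^{(n)}$ are merely permuted, so $x_k$ tends to zero on no sample path.

Yet for any $c<1$, condition \eqref{eq:step-plain} with $c\beta_i$ in place of $\beta_i$ reads
$\frac n{n+1}>c+\sigma_i$, which holds for $n$ large and $\sigma$ small. For $c=\frac12$ it
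suffices to take $n=2$ and $\sigma_i<\frac16$.
\end{example}

\section{Proof of Theorem~\ref{the:main}}
\label{sec:proof}

\subsection{Preliminary lemma}

We work in $\cZ:=\cX\times\bs\cY$, whose inner product is the sum of those of all the blocks.
For $(x,y)\in\cX\times\cY$, let $[x,y]\in\cZ$ be the point with primal part $x$ and copies
$\bs y^{(i,j)}=y^{(j)}$. We must show that $z_k:=(x_k,\bs y_k)$ converges almost surely to a
point of $\bs\cS:=\{[x_*,y_*]:(x_*,y_*)\in\cS\}$.

Given a state $z=(x,\bs y)$, let $\hat y,w,\overline y,\overline x$ be the vectors that
Algorithm~\ref{algo:main} computes from it. The \emph{displacement}
$d(z):=[\overline x,\overline y]-z$ is a continuous function of $z$.
Let $R_l$ be the linear map on $\cZ$ that keeps the $l$th primal block, multiplies each copy
$(i,j)\in\cJ(l)$ by $\pi_{i,j}$, and sets all other blocks to zero. The update rule and the
definition of $\pi_{i,j}$ say that
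\begin{equation}
\label{eq:iter}
z_{k+1}=z_k+R_{i_{k+1}}d(z_k),\qquad R_1+\dots+R_n=\mathrm{Id}.
\end{equation}
For $d=(u,\bs v)\in\cZ$, define the quadratic forms
\begin{gather*}
q_{i,j}(d):=\ps{\bs v^{(i,j)},M_{j,i}u^{(i)}}+\frac{\|\bs v^{(i,j)}\|^2}{2m_j\sigma_j},\\
V(d):=\frac12\|u\|^2_{\tau^{-1}}+\sum_{(i,j)\in E}q_{i,j}(d),\qquad
\tilde V(d):=\frac12\|u\|^2_{\tau^{-1}-\beta}+\sum_{(i,j)\in E}(2-\pi_{i,j})\,q_{i,j}(d).
\end{gather*}

\begin{lemma}
\label{lem:positive}
The forms $V$ and $\tilde V$ are positive definite.
\end{lemma}

\begin{proof}
Both are positive when $u=0$ and $\bs v\neq0$. Let $u\neq0$. Completing the square gives
$q_{i,j}(d)\geq-\frac12m_j\sigma_j\|M_{j,i}u^{(i)}\|^2$. As $\beta_i\geq0$ and $2-\pi_{i,j}\geq1$,
both $V(d)$ and $\tilde V(d)$ are at least
\[
\frac12\sum_{i=1}^n\Big((\tau_i^{-1}-\beta_i)\|u^{(i)}\|^2
-\sum_{j\in J(i)}(2-\pi_{i,j})m_j\sigma_j\|M_{j,i}u^{(i)}\|^2\Big),
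\]
which is positive by \eqref{eq:step}.
\end{proof}

\subsection{Study of one iteration}

To each $z_*=[x_*,y_*]\in\bs\cS$ we attach the differentiable function of $z=(x,\bs y)$
\[
W_{z_*}(z):=V(z-z_*)+f(x)-f(x_*)-\ps{\nabla f(x_*),x-x_*}.
\]
It vanishes at $z_*$, and $W_{z_*}(z)\geq V(z-z_*)\geq0$ because $f$ is convex.
The key fact is that the displacement is a descent direction for it.

\begin{lemma}
\label{lem:descent}
Let $z\in\cZ$ and $d=d(z)$. Then $\ps{\nabla W_{z_*}(z),d}\leq-2V(d)$ for every $z_*\in\bs\cS$.
Moreover, if $d=0$ then $z\in\bs\cS$.
\end{lemma}

\begin{proof}
Write $d=(u,\bs v)$ and $\nabla V(d)=(a,\bs b)$, that is,
\[
a^{(i)}=\frac{u^{(i)}}{\tau_i}+\sum_{j\in J(i)}M_{j,i}^\star\bs v^{(i,j)},\qquad
\bs b^{(i,j)}=M_{j,i}u^{(i)}+\frac{\bs v^{(i,j)}}{m_j\sigma_j},
\]
and put $b^{(j)}:=\sum_{i\in I(j)}\bs b^{(i,j)}$. Since $u=\overline x-x$ and
$\bs v^{(i,j)}=\overline y^{(j)}-\bs y^{(i,j)}$, we have
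\[
a=D(\tau^{-1})(\overline x-x)+M^\star\overline y-w,\qquad
b=M(\overline x-x)+D(\sigma^{-1})(\overline y-\hat y).
\]
By \eqref{eq:prox}, the two proximal steps of the algorithm therefore read
\begin{equation}
\label{eq:incl}
-\nabla f(x)-M^\star\overline y-a\in\partial g(\overline x),\qquad
M\overline x-b\in\partial h^\star(\overline y).
\end{equation}
If $d=0$, then $a=0$, $b=0$ and $z=[\overline x,\overline y]$, so \eqref{eq:incl} is
\eqref{eq:kkt} and $z\in\bs\cS$.

In general, set $e:=\nabla f(x)-\nabla f(x_*)$. Monotonicity of $\partial g$ and
$\partial h^\star$, applied to \eqref{eq:incl} and \eqref{eq:kkt}, gives
\[
\ps{a+e+M^\star(\overline y-y_*),\overline x-x_*}\leq0,\qquad
\ps{b-M(\overline x-x_*),\overline y-y_*}\leq0 .
\]
Add these inequalities. The terms in $M$ cancel, and
$[\overline x-x_*,\overline y-y_*]=d+(z-z_*)$, so
\begin{align*}
0&\geq\ps{a,\overline x-x_*}+\ps{b,\overline y-y_*}+\ps{e,\overline x-x_*}\\
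&=\ps{\nabla V(d),d+(z-z_*)}+\ps{e,u+(x-x_*)}\\
&=2V(d)+\underbrace{\ps{\nabla V(z-z_*),d}+\ps{e,u}}_{=\,\ps{\nabla W_{z_*}(z),d}}+\ps{e,x-x_*},
\end{align*}
where the last line uses that $V$ is a quadratic form. Finally $\ps{e,x-x_*}\geq0$ by
monotonicity of $\nabla f$.
\end{proof}

From here on, $g$ and $h$ play no role and we proceed as in smooth coordinate descent.

\begin{lemma}
\label{lem:decrease}
Let $z\in\cZ$, $d=d(z)$ and $z_*\in\bs\cS$. Then
$\sum_{l=1}^n\big(W_{z_*}(z+R_ld)-W_{z_*}(z)\big)\leq-\tilde V(d)$.
\end{lemma}

\begin{proof}
Write $d=(u,\bs v)$. The primal part of $R_ld$ vanishes outside block $l$ and $V$ is quadratic, so
Assumption~\ref{hyp}(b) gives
\begin{equation}
\label{eq:taylor}
W_{z_*}(z+R_ld)-W_{z_*}(z)\leq\ps{\nabla W_{z_*}(z),R_ld}+V(R_ld)+\frac{\beta_l}{2}\|u^{(l)}\|^2 .
\end{equation}
Consider the two terms of $q_{i,j}$ when $d$ is replaced by $R_ld$. The inner product is
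multiplied by $\pi_{i,j}$ if $l=i$, by \eqref{eq:J}, and vanishes otherwise. The square is
multiplied by $\pi_{i,j}^2$ for $1/\pi_{i,j}$ values of $l$, and vanishes otherwise. Hence
$\sum_lq_{i,j}(R_ld)=\pi_{i,j}q_{i,j}(d)$. As $\sum_lR_l=\mathrm{Id}$, the right-hand sides of
\eqref{eq:taylor} add up to
\[
\ps{\nabla W_{z_*}(z),d}+\frac12\|u\|^2_{\tau^{-1}+\beta}+\sum_{(i,j)\in E}\pi_{i,j}q_{i,j}(d)
=\ps{\nabla W_{z_*}(z),d}+2V(d)-\tilde V(d),
\]
which is at most $-\tilde V(d)$ by Lemma~\ref{lem:descent}.
\end{proof}

\subsection{Almost sure convergence}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $z_*\in\bs\cS$. Each $z_k$ is a function of $i_1,\dots,i_k$ and takes finitely many values.
By \eqref{eq:iter}, Assumption~\ref{hyp}(c) and Lemma~\ref{lem:decrease}, the sequence
\[
W_{z_*}(z_k)+\frac1n\sum_{t<k}\tilde V(d(z_t))
\]
is a nonnegative supermartingale, so it converges almost surely. Its two summands are nonnegative
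and the second is nondecreasing, so each of them converges. In view of Lemma~\ref{lem:positive},
almost surely
\begin{equation}
\label{eq:as}
d(z_k)\to0\qquad\text{and}\qquad W_{z_*}(z_k)\text{ has a finite limit.}
\end{equation}
Each $W_{z_*}$ is the sum of the fixed function $V(z)+f(x)$ and an affine function. The
$W_{z_*}$ thus span a finite-dimensional space, and all of them are linear combinations of
finitely many of them. Consequently, outside a single null set, \eqref{eq:as} holds for every
$z_*\in\bs\cS$ at once.

Fix a sample path outside this null set. The sequence $(z_k)$ is bounded, because
$\bs\cS\neq\emptyset$ and $V(z_k-z_*)\leq W_{z_*}(z_k)$. Let $z_\infty$ be a cluster point.
By continuity $d(z_\infty)=0$, so $z_\infty\in\bs\cS$ by Lemma~\ref{lem:descent}.
Then $W_{z_\infty}(z_k)$ has a limit, and along a subsequence it tends to
$W_{z_\infty}(z_\infty)=0$. Therefore $V(z_k-z_\infty)\leq W_{z_\infty}(z_k)\to0$, that is,
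$z_k\to z_\infty$.
\end{proof}

\begin{remark}
By \eqref{eq:iter}, the conditional mean of $z_{k+1}-z_k$ is $d(z_k)/n$. The algorithm is thus an
unbiased random Euler scheme for the equation $\dot z=d(z)$, and Lemma~\ref{lem:descent} says that
$W_{z_*}$ decreases along this flow. That lemma involves no Lipschitz constant. The curvature of
$f$ enters only through \eqref{eq:taylor}, along the single block that moves, which is why the
global Lipschitz constant of $\nabla f$ never appears.
\end{remark}

\section{Conclusion}

The theorem of Fercoq and Bianchi follows from one monotonicity inequality, one Taylor bound and
the convergence of a nonnegative supermartingale. Its step size condition ensures that the
first-order decrease of the Lyapunov function outweighs the second-order terms.
By Example~\ref{ex}, the coefficient of $\beta_i$ in this condition is the best one that does not
depend on $n$. We have not revisited the convergence rates of~\cite{fb}, and we leave open the best
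coefficient for a given $n$.

\end{document}
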